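# How Far Is a Dataset from Being Fractionally Symmetric?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional symmetries allow one to compress the convex quadratic programs (QPs) behind kernel machines, but a small perturbation of the data can destroy them. This raises the question whether a small perturbation can also create them. We show that it always can, and we determine the price. Fix finitely many polynomial and RBF kernels, together with the linear kernel. Every dataset in the unit ball, of any size and dimension, can be moved by a mean squared distance of at most $(\frac12+o(1))/\log^*k$ so that a single partition with at most $k$ classes becomes exactly equitable for all these kernels. Both the rate and the constant $\frac12$ are optimal. For rotational symmetries and counting partitions, in contrast, the worst-case distance does not tend to zero at all.

## 1 Introduction

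Many learning problems are convex QPs whose quadratic form is a kernel matrix of the data. Mladenov, Kleinhans and Kersting [1] showed that such a program can be *lifted*: if a partition of its variables is equitable, one variable per class suffices. They also pointed out a difficulty. Most Euclidean datasets have no rotational symmetry, and they therefore proposed a clustering heuristic for approximate lifting.

However, the geometry developed in [1] shows that fractional symmetries need not come from any group. A dataset that is far from everything with few orbits might thus still be close to one with a coarse equitable partition. So we ask: *how far must the data be moved before its QP lifts exactly to $k$ variables?*

Here, we determine the worst-case answer asymptotically. Let $\log^*k$ be the least height of a tower of twos that reaches $k$. Our main contribution is that the answer, in mean square, is
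$$\frac{1+o(1)}{2\log^*k}.$$
This has three consequences. First, every dataset lies within root mean square distance $\epsilon$ of one that lifts to a number of variables independent of its size and dimension. Second, in the worst case this number is a tower of height $(\frac12+o(1))\epsilon^{-2}$. Third, adding any finite list of polynomial and RBF kernels to the linear kernel does not change the leading term. Counting partitions, through which [1] treats kernels, provably cannot give such a result.

After discussing prior art, we introduce the background and settle the case of exact symmetries. We then prove the upper and lower bounds for fractional symmetries, and illustrate them on support vector machines.

## 2 Prior Art

Lifting by equitable partitions was developed for linear programs by Grohe et al. [2], for convex QPs in [1], and recently for differentiable convex programs by Zhu and Chen [3]. These reductions exploit symmetry that is already present.

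The idea of replacing a model by a more symmetric one appears in the work of Van den Broeck and Darwiche [4] on relational evidence. Approximately equitable partitions have been studied by Kayali and Suciu [5] and by Scholkemper and Schaub [6], among others. We are not aware of an earlier dimension-free bound on the displacement of data needed for exact equitability.

The closest quantitative results concern *covariance loss*, introduced by Boedihardjo, Strohmer and Vershynin, see [7]. Jain, Sah and Sawhney [8] showed that replacing the data by $k$ suitable class means changes the covariance matrix by $O(1/\sqrt{\log k})$ in Frobenius norm, and that this is optimal. The points themselves may move by a constant distance in that process. By Proposition 1 below, this cannot be avoided by any method that only merges points.

We borrow several ideas from regularity theory. Splitting a spectrum into a head, a light middle and a tail comes from the spectral proofs of Szemerédi's lemma [9, 10]. Forcing successive exponential refinements goes back to Gowers [11], and Fox and Lovász [12] found the order of the tower height for one version of that lemma. These results concern approximate regularity and do not yield exact equations. Our correction of row sums is in the spirit of Sinkhorn scaling [13], but it has to be realized by moving points, for several kernels at once.

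## 3 Distance to Exact Symmetry

A **dataset** is a matrix $B$ whose rows $b_1,\dots,b_n$ lie in the unit ball of some $\mathbb R^d$. Repeated rows are allowed. The **cost** of moving $B$ to another dataset $B'$ is
$$\operatorname{cost}(B,B')=\frac1n\sum_i\|b_i-b_i'\|^2 .$$
We pad with zero columns where necessary, so $B'$ may use additional features. The **standard kernels** are the linear kernel $\langle x,y\rangle$, the polynomial kernels $(\langle x,y\rangle+1)^p$ with $p\in\{1,2,\dots\}$, and the RBF kernels $\exp(-\gamma\|x-y\|^2)$ with $\gamma>0$.

For a partition $\mathcal P$ of $\{1,\dots,n\}$, the **partition matrix** $X$ averages over classes. It is a doubly stochastic orthogonal projector. The partition is **equitable** for a symmetric matrix $K$ if $XK=KX$, that is, if every block of $K$ has constant row sums. It is a **counting partition** if the diagonal of $K$ is constant on classes and, within each block, all rows have the same multiset of entries.

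The orbits of a group of rotational symmetries of $B$ form a counting partition of $BB^T$, and counting partitions of $BB^T$ are equitable for all standard kernels [1]. It is therefore tempting to move the data towards a counting partition. This fails.

**Proposition 1.** *For every $k$ there is a dataset $B$ such that $\operatorname{cost}(B,B')>1/200$ whenever $B'B'^T$ has a counting partition with at most $k$ classes.*

*Proof.* Let $B$ have $2k+1$ levels with equally many points. Level $j$ consists of clusters of $4^j$ copies of a unit vector, and the vectors of all clusters are orthogonal.

Suppose the cost is at most $1/200$. Call a point *displaced* if it moves by more than $1/5$. At most $n/8$ points are displaced. The balls of radius $3/5$ about the cluster vectors are disjoint. Call a cluster $C$ *bad* if more than $|C|/2$ of its points are displaced, or if more than $|C|/2$ displaced points land in its ball. Bad clusters contain at most $n/2$ points, so at least $k+1$ levels contain a good cluster.

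Let $n_i$ be the number of rows of $B'$ within distance $2/5$ of $b_i'$. If $i$ is an undisplaced point of a good cluster $C$, then $|C|/2\le n_i\le 3|C|/2$. These ranges are disjoint for different levels, so $n_i$ takes at least $k+1$ values. But $n_i$ is constant on each class of a counting partition. ∎

## 4 Distance to Fractional Symmetry

We now turn to our main result. For a set $\mathcal K$ of standard kernels, define
$$\Delta_{\mathcal K}(k)=\sup_B\ \inf_{B'}\ \operatorname{cost}(B,B').$$
Here $B$ ranges over all datasets, and $B'$ over those for which some partition with at most $k$ classes is equitable for all kernel matrices from $\mathcal K$.

**Theorem 2.** *Let $\mathcal K$ be a nonempty finite set of standard kernels, and let $k\to\infty$.*

**(a)** *If $\mathcal K$ contains the linear kernel, then $\Delta_{\mathcal K}(k)=(\frac12+o(1))/\log^*k$.*

**(b)** *In general, $c_{\mathcal K}/\log^*k\le\Delta_{\mathcal K}(k)\le(\frac12+o(1))/\log^*k$ for some $c_{\mathcal K}>0$.*

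*The upper bounds also hold if the partition must refine a given labeling with a fixed number $q$ of labels.*

The finiteness of $\mathcal K$ is necessary. If a partition is equitable for all polynomial kernels, then the rows of each block of the Gram matrix have equal power sums, and hence equal multisets. Every row of a diagonal block then attains the largest entry of that block, which forces equal norms within the class. So the partition is counting, and Proposition 1 applies.

**Example.** Let $b_i=m_a+x_i$ for $i$ in class $a$. Suppose that every $x_i$ is orthogonal to every $m_{a'}$, and that the $x_i$ sum to zero on each class. Then row $i$ of $BB^T$ has average $\langle m_a,m_{a'}\rangle$ over class $a'$. The partition is thus equitable for the linear kernel, however irregular the $x_i$ are. For nonlinear kernels it usually is not.

We first show how to repair such a configuration for nonlinear kernels. Then we move an arbitrary dataset to such a configuration, and finally we prove the lower bounds.

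### Making Kernel Matrices Exactly Equitable

Let $\mathcal F$ be the span of $1,t,\dots,t^p$ and of the functions $e^{2\gamma t}$ for the bandwidths $\gamma$ occurring in $\mathcal K$. Take $p\ge1$ at least as large as every degree in $\mathcal K$. The space $\mathcal F$ is invariant under translations of $t$. Fix a basis $1,f_1,\dots,f_S$. By increasing $p$ we may assume that $N=2S+1$ is prime. Constants $C$ and implied constants may depend on $\mathcal K$.

**Lemma 3.** *There is a constant $C_0$ such that the following holds for $0<\delta\le\frac12$ and $\eta=\delta^{C_0}$. Let $\mathcal P$ be a partition whose class sizes are divisible by $N$. Let $z_1,\dots,z_n$ lie in the unit ball, with*
$$\operatorname*{avg}_{j,j'\in a}|\langle z_j,z_{j'}\rangle|\le\eta\quad\text{for every class }a .$$
*Then there are vectors $w_1,\dots,w_n$ of a common norm at most $\delta$ such that $\mathcal P$ is equitable for the matrix $\big(f(\langle z_i,z_j\rangle+\langle w_i,w_j\rangle)\big)_{ij}$ for every $f\in\mathcal F$.*

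The threshold $\eta$ does not depend on the number of classes. This is what will preserve the constant $\frac12$.

*Proof.* We use the factorization norm (the $\gamma_2$ norm),
$$\|A\|_{\rm f}=\min\{\max_i\|x_i\|\cdot\max_j\|y_j\| : A_{ij}=\langle x_i,y_j\rangle\}.$$
It is invariant under transposition. It does not increase when rows or columns are deleted, repeated, averaged, or multiplied by numbers in $[-1,1]$. Tensoring the vectors shows that it is submultiplicative for the entrywise product $\circ$. We write $f[A]$ for the entrywise application of $f$.

*Tags.* Give each point a tag $\tau_i\in\mathbb Z_N$, using all tags equally often in each class. Let $s_{ij}\in\{0,\dots,S\}$ be the cyclic distance between $\tau_i$ and $\tau_j$, and put $\beta=\delta^2/(4N^2)$. By diagonal dominance there are vectors $t_\tau$ of norm $\delta/2$ such that $\langle t_\tau,t_{\tau\pm s}\rangle=\beta s$ for $1\le s\le S$.

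By Rolle's theorem, a nontrivial combination of $f_1',\dots,f_S'$ has at most $S-1$ real zeros. Hence $J=(f_r'(\beta s))_{r,s=1}^S$ is invertible for every $\beta>0$. Since $\det J$ is an entire function of $\beta$, we have $\|J^{-1}\|\le\delta^{-C}$.

*Corrections.* Let $\mathcal U$ be the space of arrays $u(i,a',s)$, indexed by a point $i$, a class $a'$ and $1\le s\le S$, that have mean zero as $i$ ranges over any class. We regard $u$ as a matrix with rows $(i,s)$ and columns $a'$.

For a small $\rho>0$ to be chosen, let $\mathcal G$ be the set of Gram matrices of systems of vectors $(y_a)$, $(v_{is})$ such that
$$\|y_a\|=\delta/2,\qquad\|v_{is}\|=\rho,\qquad u(i,a',s):=\langle v_{is},y_{a'}\rangle\ \text{ lies in }\mathcal U .$$
This set is nonempty, compact and convex. Every $u\in\mathcal U$ with $\|u\|_{\rm f}\le\rho\delta/2$ arises from some $G\in\mathcal G$, because vectors that are too short can be lengthened by private coordinates.

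Given $G\in\mathcal G$ and $i\in a$, set
$$w_i=t_{\tau_i}\oplus\Big(y_a\otimes e_{\tau_i}+\sum_{s=1}^Sv_{is}\otimes(e_{\tau_i+s}+e_{\tau_i-s})\Big),$$
where the $e_\tau$ are orthonormal. Then $\|w_i\|^2=\delta^2/2+2S\rho^2$. The Gram matrix of the $w_i$ is $A+E+E'$, where, for $i\in a$ and $j\in a'$:

- $A_{ij}$ equals $\beta s_{ij}$ if $s_{ij}\ge1$, and $\delta^2/4+\langle y_a,y_{a'}\rangle$ otherwise;
- $E_{ij}$ equals $u(i,a',s_{ij})+u(j,a,s_{ij})$ if $s_{ij}\ge1$, and $0$ otherwise;
- $\|A\|_{\rm f}\le1$, $\|E\|_{\rm f}\le C\rho$ and $\|E'\|_{\rm f}\le C\rho^2$.

*Linearization.* Let $Z$ be the Gram matrix of the $z_i$. Expanding the entire function $f_r$ in the Banach algebra given by $\circ$ and $\|\cdot\|_{\rm f}$ yields
$$f_r[A+E+E'+Z]=f_r[A]+f_r'[A]\circ E+R+Z\circ R',$$
with $\|R\|_{\rm f}\le C\rho^2$ and $\|R'\|_{\rm f}\le C$.

Write $R'_{ij}=\langle g_i,h_j\rangle$ with vectors of bounded norm. The average of $(Z\circ R')_{ij}$ over $j\in a'$ is the inner product of $z_i\otimes g_i$ with $\operatorname{avg}_{j\in a'}z_j\otimes h_j$. By hypothesis, the latter vector has squared norm at most $C\eta$. Therefore, for $i\in a$,
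$$\operatorname*{avg}_{j\in a'}f_r\big(\langle z_i,z_j\rangle+\langle w_i,w_j\rangle\big)=c_r(a,a')+\frac2N\sum_sJ_{rs}\,(u+Mu)(i,a',s)+e(i,a',r).\tag{1}$$
Here $(Mu)(i,a',s)$ is the average of $u(j,a,s)$ over the $j\in a'$ with $s_{ij}=s$, and $\|e\|_{\rm f}\le C(\rho^2+\sqrt\eta)$. By moving class means into the constants $c_r(a,a')$, we may take $e\in\mathcal U$. The array $e=e(G)$ then depends continuously on $G$.

*Inverting $I+M$.* Let $\bar u_{aa's}(\tau)$ be the average of $u(i,a',s)$ over the $i\in a$ with tag $\tau$. It sums to zero over $\tau$. Let $W_s$ be the transition matrix of the random walk on $\mathbb Z_N$ with steps $\pm s$. For odd $\ell$ and $i\in a$,
$$(M^\ell u)(i,a',s)=\sum_\tau\Big(W_s^\ell(\tau_i,\tau)-\frac1N\Big)\bar u_{a'as}(\tau).$$
For even $\ell\ge2$ the same formula holds with $\bar u_{aa's}$. In particular, $M$ preserves $\mathcal U$.

As $N$ is an odd prime, the coefficients in this formula have absolute value at most $\cos^\ell(\pi/N)$. For fixed $s$ and $\tau$, the matrix $(\bar u_{aa's}(\tau))_{a,a'}$ and its transpose have norm at most $\|u\|_{\rm f}$. Thus
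$$\|M^\ell u\|_{\rm f}\le SN\cos^\ell(\pi/N)\,\|u\|_{\rm f},$$
and the Neumann series inverts $I+M$ on $\mathcal U$ with norm at most $C$.

*A fixed point.* Put $\Psi(G)=-\frac N2(I+M)^{-1}J^{-1}e(G)$, where $J^{-1}$ acts on the last index. Then $\Psi(G)\in\mathcal U$ and $\|\Psi(G)\|_{\rm f}\le\delta^{-C}(\rho^2+\sqrt\eta)$. Let $\rho$ be a sufficiently high fixed power of $\delta$, and let $\eta=\rho^4$. Then $\|\Psi(G)\|_{\rm f}\le\rho\delta/2$ and $\|w_i\|\le\delta$.

The correspondence $G\mapsto\{G'\in\mathcal G:u(G')=\Psi(G)\}$ on the compact convex set $\mathcal G$ has nonempty convex values and a closed graph. By Kakutani's theorem [14] it has a fixed point. At that point the last two terms of (1) cancel, so every block has constant row sums. ∎

### Moving a Dataset to a Fractional Symmetry

*Proof of the upper bounds in Theorem 2.* Let $L$ be a large integer. Put $\delta=1/L$, take $\eta$ from Lemma 3, and let $\theta=\delta^4\eta^2$. We write $\operatorname{rms}(x)$ for the root mean square norm of a family $x_1,\dots,x_n$. First replace $B$ by $(1-\delta)B$, which moves every point by at most $\delta$.

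*Step 1: the partition.* Define $D_0=1$ and
$$k_t=q\,(3/\delta)^{D_t}\,\delta^{-4}\,(3/\sqrt\theta)^{2/\theta},\qquad D_{t+1}=\lceil k_t/\delta^2\rceil .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B^TB/n$, padded with zeros. Their sum is at most $1$. Hence $\lambda_j\le1/j$, and for some $t<L$,
$$\sum_{D_t<j\le D_{t+1}}\lambda_j\le1/L .$$
Write $b_i=h_i+g_i+\zeta_i$, splitting an eigenbasis at $D_t$ and $D_{t+1}$.

Partition the points by their label and by a nearest point to $h_i$ in a $\delta$-net of size at most $(3/\delta)^{D_t}$. Refine according to the intervals of length $\delta^2$ that contain $\|\zeta_i\|^2$ and $\|g_i+\zeta_i\|^2$.

Let $\theta_a$ be the largest eigenvalue of the covariance matrix of the $b_i$ in class $a$. As long as $\sum_a|a|\theta_a>\theta n$, cut every class into slabs of width $\sqrt\theta$ along its top eigenvector. Each round multiplies the number of classes by at most $3/\sqrt\theta$. It also lowers the mean within-class variance, initially at most $1$, by at least $3\theta/4$. We therefore end with at most $k_t$ classes and
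$$\sum_a|a|\theta_a\le\theta n.\tag{2}$$

*Step 2: deleting half of the middle.* Let bars denote class means and tildes the deviations from them. We have $\operatorname{rms}(\tilde h)\le\delta$. Since the partition matrix is a projector of rank at most $k_t$, we also have $\operatorname{rms}(\bar\zeta)^2\le k_t/D_{t+1}\le\delta^2$. Moreover,
$$\operatorname{rms}(\bar g)^2+\operatorname{rms}(\tilde g)^2\le1/L .$$
If $\operatorname{rms}(\tilde g)\le\operatorname{rms}(\bar g)$, set $m_a=\bar h_a+\bar g_a$ and $\xi_i=\zeta_i$. Otherwise set $m_a=\bar h_a$ and $\xi_i=g_i+\zeta_i$. In both cases let $x_i=\xi_i-\bar\xi_a$ for $i\in a$.

All $m_a$ are orthogonal to all $x_i$. Replacing $b_i$ by $m_a+x_i$ has root mean square displacement at most $(2L)^{-1/2}+2\delta$. We have now reached the situation of the example.

*Step 3: equal norms.* Let $r_a^2=\operatorname{avg}_{i\in a}\|x_i\|^2$, so that $\|m_a\|^2+r_a^2\le(1-\delta)^2$. Obtain $z_i$ of norm $r_a$ from $x_i$ by shrinking it or by adding a private coordinate. Since $\|\xi_i\|^2$ varies by at most $\delta^2$ within a class,
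$$\|z_i-x_i\|^2\le\big|\|x_i\|^2-r_a^2\big|\le\delta^2+2|\langle\bar\xi_a,x_i\rangle| .$$
By (2), this has mean at most $\delta^2+2\sqrt\theta=O(\delta^2)$.

Within a class, the change preserves the trace of the Gram matrix and does not increase the absolute value of any off-diagonal entry. The covariance matrix of the $x_i$ in class $a$ has trace at most $1$ and norm at most $\theta_a$. Hence
$$\operatorname*{avg}_{j,j'\in a}|\langle z_j,z_{j'}\rangle|\le\Big(\operatorname*{avg}_{j,j'\in a}\langle x_j,x_{j'}\rangle^2\Big)^{1/2}\le\sqrt{\theta_a}.\tag{3}$$
The diagonal terms alone give $r_a^2\le|a|\sqrt{\theta_a}$.

*Step 4: exact equitability.* Declare *exceptional* all points in classes with $\sqrt{\theta_a}>\eta/4$. In every other class, declare fewer than $N$ points exceptional, so that the number of remaining points is divisible by $N$. For an exceptional point $i\in a$, put $b_i'=m_a$. By (2), dropping these $z_i$ costs at most $16\theta/\eta^2+N\sqrt\theta=O(\delta^2)$.

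The remainder of a class, if nonempty, contains at least half of its points. By (3), the remainders satisfy the hypothesis of Lemma 3. For their points put $b_i'=m_a+z_i+w_i$, placing the $w_i$ in new coordinates. All $b_i'$ lie in the unit ball.

Split every class into its exceptional part and its remainder. Norms are constant on the new classes, and any kernel block involving an exceptional class is constant. On any other block, each kernel of $\mathcal K$ has the form $f(\langle z_i,z_j\rangle+\langle w_i,w_j\rangle)$ for some $f\in\mathcal F$ depending on the block. By Lemma 3, the partition is equitable for all of $\mathcal K$.

The total cost is at most $((2L)^{-1/2}+O(1/L))^2=(\frac12+o(1))/L$, and there are at most $2k_t\le D_L$ classes. Finally, $D_{t+1}\le2^{\lambda D_t}$ for some $2\le\lambda\le L^{O(1)}$, so $2\lambda D_{t+1}\le2^{2\lambda D_t}$. It follows that $\log^*D_L\le L+O(\log^*L)$. Given $k$, we may therefore take $L=(1-o(1))\log^*k$. ∎

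### Geometry of the Obstruction

For the lower bounds we use a quantitative form of the equation $XB=BR$ from [1, Theorem 2]. Given a partition matrix $X$ and an orthogonal projector $\Pi$ on the feature space, put
$$\Phi(Y)=\tfrac1n\|XY-Y\Pi\|_F^2,\qquad\Sigma_Y=\tfrac1nY^TY .$$
Let $\Phi(Y,Z)$ be the associated bilinear form. We write $\|\cdot\|_{\rm tr}$ for the trace norm and $[\cdot,\cdot]$ for the commutator.

**Lemma 4.** *Let $\mathcal P$ be equitable for $Y'Y'^T$, and let $\Pi$ project onto the span of the class means of the rows of $Y'$. For all matrices $Y,Z$ of the same shape as $Y'$:*

**(i)** $\Phi(Y)\le\frac1n\|Y-Y'\|_F^2$;

**(ii)** $n\Phi(Y)\ge\big|\,\|XY\|_F^2-\|Y\Pi\|_F^2\,\big|$;

**(iii)** $\|[\Pi,\Sigma_Y]\|_F^2\le4\|\Sigma_Y\|_{\rm op}\,\Phi(Y)$;

**(iv)** $|\Phi(Y,Z)|\le\frac2n\max_{X'\in\{X,I\}}\|Y^TX'Z\|_{\rm tr}$.

*Proof.* We have the orthogonal decomposition
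$$XY-Y\Pi=XY(I-\Pi)-(I-X)Y\Pi .$$
Thus $Y\mapsto XY-Y\Pi$ is a linear contraction. It annihilates $Y'$: the first term vanishes by the definition of $\Pi$, and the second because $(I-X)Y'(XY')^T=0$. This proves (i).

The squared norms of the two terms differ by $\|XY\|_F^2-\|Y\Pi\|_F^2$. This proves (ii), for any two orthogonal projectors $X$ and $\Pi$. With $D=XY-Y\Pi$ we have $[\Pi,Y^TY]=Y^TD-D^TY$, which gives (iii). Finally, (iv) follows from
$$n\Phi(Y,Z)=\operatorname{tr}\big(Y^TXZ(I-2\Pi)\big)+\operatorname{tr}(Y^TZ\Pi).\qquad∎$$

The hard dataset is a chain of levels. Separating the points of one level puts a new subspace into the range of $\Pi$. That subspace in turn separates the exponentially more numerous points of the next level. We show that the chain cannot be broken cheaply, even gradually.

*Proof of the lower bounds in Theorem 2.* It suffices to treat a single kernel.

*Step 1: the dataset.* Fix a large integer $d_1$, and set
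$$d_{t+1}=d_t\big\lceil e^{\sqrt{d_t}/8}\big\rceil,\qquad\alpha_t=d_t^{-1/4},\qquad\varepsilon=\sum_{t\ge1}\sqrt{\alpha_t}.$$
Then $\varepsilon\to0$ as $d_1\to\infty$. Put $L=\log^*k$. Since $d_{t+1}^{1/4}\ge2^{d_t^{1/4}}$, we have $k\le d_L$. Below, implied constants depend only on the kernel, and $o(1)$ refers to $L\to\infty$ with $d_1$ fixed.

Take mutually orthogonal spaces $H_1,\dots,H_{L+1}$, where $H_t$ has an orthonormal basis $e_{t,1},\dots,e_{t,d_t}$. In $H_t$ choose vectors $u_{t,1},\dots,u_{t,d_{t+1}}$ that form a union of orthonormal bases and satisfy $|\langle u_{t,j},u_{t,j'}\rangle|\le\alpha_t$ for $j\ne j'$. Independent random bases do this with positive probability. Indeed, by the standard spherical cap bound, each pair fails with probability at most $2e^{-d_t\alpha_t^2/2}$, and $d_{t+1}^2e^{-\sqrt{d_t}/2}<1$.

We specify $B$ by rational masses, realized by repeating rows. Level $0$ consists of the points $e_{1,j}$, with masses $\pi_j=j/d_1^3$. For $1\le t\le L$, level $t$ consists of the points
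$$(u_{t,j}+e_{t+1,j})/\sqrt2,\qquad1\le j\le d_{t+1},$$
each of mass $\mu/d_{t+1}$. Here $\mu=(1-\sum_j\pi_j)/L\ge(1-1/d_1)/L$.

*Step 2: features.* The kernel has a feature map $\phi$ that is $\Lambda$-Lipschitz on the unit ball, with $\Lambda$ independent of the dimension. On unit vectors it has the form
$$\phi(x)=\bigoplus_{\ell\ge0}\sqrt{c_\ell}\,x^{\otimes\ell},$$
where $c_\ell\ge0$, $c_1>0$, and $f(t)=\sum_\ell c_\ell t^\ell$ is entire. For the linear kernel, $\phi$ is the identity and $\Lambda=1$.

Suppose the kernel matrix of $B'$ has an equitable partition with at most $k$ classes. Apply Lemma 4 to $Y'=\phi(B')$. Then $\operatorname{rank}\Pi\le k$ and
$$\Phi(\phi(B))\le\Lambda^2\operatorname{cost}(B,B').\tag{4}$$
We may assume that $\Phi(\phi(B))\le\mu$, as otherwise (4) already gives the required bound.

Let $\phi_0$ be the degree-zero part of $\phi$ on the unit sphere. The $j$th point of level $0$ has feature vector $\phi_0+\chi_{0,j}$, where $\|\chi_{0,j}\|^2=\nu_0:=f(1)-f(0)$. For $t\ge1$, expand the feature vector of the $j$th point of level $t$ as
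$$\phi_0+\sqrt{c_1/2}\,u_{t,j}+\omega_{t,j}+\chi_{t,j},\qquad\omega_{t,j}=\bigoplus_{\ell\ge2}\sqrt{c_\ell}\,(u_{t,j}/\sqrt2)^{\otimes\ell}.$$
The vector $\chi_{t,j}$ collects all tensors containing a factor $e_{t+1,j}$, and its squared norm is $\nu:=f(1)-f(1/2)$. For each $t\ge0$, the vectors $\chi_{t,j}$ are pairwise orthogonal.

Let $U_t$, $\Omega_t$ and $E_t$ be the matrices whose rows are the last three summands on level $t$ and zero elsewhere. Put $Y_t=U_t+\Omega_t+E_t$. Then $\phi(B)=Y_0+\dots+Y_L$, where $Y_0$ has rows $\phi_0+\chi_{0,j}$ on level $0$ and $\phi_0$ elsewhere.

*Step 3: $\Phi$ is almost additive.* We bound three kinds of cross terms by $O(\mu\sqrt{\alpha_t})$, using Lemma 4(iv). Let $X'\in\{X,I\}$.

First, consider $Y_{<t}=Y_0+\dots+Y_{t-1}$. Its rows take at most $2d_t$ values $v$, all of norm $O(1)$. The distinct nonzero rows $\psi_j$ of $Y_t$ have norm $O(1)$ and mutual inner products $O(\alpha_t)$. Since $X'$ is doubly stochastic,
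$$\tfrac1nY_{<t}^TX'Y_t=\sum_vv\otimes\sum_jq_{vj}\psi_j,\qquad q_{vj}\ge0,\quad\sum_vq_{vj}=\mu/d_{t+1}.$$
With $q_v=\sum_jq_{vj}$, the inner sum has squared norm $O(\alpha_tq_v^2+q_v\mu/d_{t+1})$. As $\sum_vq_v=\mu$, Cauchy–Schwarz gives
$$\Phi(Y_{<t},Y_t)=O\big(\mu\sqrt{\alpha_t}+\mu\sqrt{d_t/d_{t+1}}\big)=O(\mu\sqrt{\alpha_t}).$$

Second, consider $\Phi(U_t+\Omega_t,E_t)$. The tensor degrees above $d_t^{1/4}$ in $U_t+\Omega_t$ have row norms $O(2^{-d_t^{1/4}/2})$, so they contribute $O(\mu\sqrt{\alpha_t})$. The remaining degrees form a matrix of rank at most $r=2d_t^{\,d_t^{1/4}}$, and hence of trace norm $O(\sqrt{rn\mu})$. Since $\|E_t\|_{\rm op}^2=n\mu\nu/d_{t+1}$, they contribute $O(\mu\sqrt{r/d_{t+1}})=O(\mu\sqrt{\alpha_t})$.

Third, the average of $\langle u_{t,j},u_{t,j'}\rangle^2$ over all $j,j'$ is $1/d_t$. The average of the fourth powers is therefore at most $\alpha_t^2/d_t+1/d_{t+1}$. This gives
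$$\|U_tU_t^T\|_F=O(n\mu/\sqrt{d_t}),\qquad\|\Omega_t\Omega_t^T\|_F=O(n\mu\alpha_t/\sqrt{d_t}).$$
Since $U_t$ has rank $d_t$,
$$\|U_t^TX'\Omega_t\|_{\rm tr}^2\le d_t\|U_t^TX'\Omega_t\|_F^2\le d_t\|U_tU_t^T\|_F\|\Omega_t\Omega_t^T\|_F=O(n^2\mu^2\alpha_t).$$

Expanding $\Phi(\phi(B))$ and dropping the nonnegative terms $\Phi(\Omega_t)$, we obtain
$$\Phi(\phi(B))\ge\Phi(Y_0)+\sum_{t=1}^L\big(\Phi(U_t)+\Phi(E_t)\big)-O(\varepsilon\mu).\tag{5}$$

*Step 4: the ends of the chain.* Let $P_t$ project onto the span of the $\chi_{t-1,j}$, and let $P_t'$ project onto the degree-one copy of $H_t$. Both have rank $d_t$. Put
$$\sigma_t=\operatorname{tr}(\Pi P_t)/d_t,\qquad\sigma_t'=\operatorname{tr}(\Pi P_t')/d_t .$$
At the far end, $\sigma_{L+1}\le k/d_{L+1}=o(1)$. At the near end, we claim that
$$\|(I-\Pi)P_1\|_F=o(1),\quad\text{and hence}\quad\sigma_1=1-o(1).\tag{6}$$

By (5), $\Phi(Y_0)=o(1)$. Let $m=Y_0^T\mathbf 1/n$. Since $X\mathbf 1=\mathbf 1$, we have $\|(I-\Pi)m\|^2\le\Phi(Y_0)$. Lemma 4(iii) then shows that $\|(I-\Pi)\Sigma_{Y_0}^\ell m\|=o(1)$ for each fixed $\ell$. Neither $m$ nor $\Sigma_{Y_0}$ depends on $L$. So it suffices to show that the vectors $\Sigma_{Y_0}^\ell m$ span the row space of $Y_0$, which contains every $\chi_{0,j}$.

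Put $K=Y_0Y_0^T/n$, so that $\Sigma_{Y_0}^\ell m=Y_0^TK^\ell\mathbf 1/n$. Consider the vectors in $\mathbb R^n$ that are constant on the copies of each level-$0$ point and constant outside level $0$. On this space, $K$ acts as $\operatorname{diag}(\nu_0\pi_1,\dots,\nu_0\pi_{d_1},0)$ plus a map with range in $\mathbb R\mathbf 1$. The second summand does not change the span of the $K^\ell\mathbf 1$. The diagonal entries are distinct, so by Vandermonde's determinant this span is the whole space. Its image under $Y_0^T$ is the row space, which proves (6).

*Step 5: telescoping.* Set $x_t=2\Phi(U_t)/(c_1\mu)$ and $y_t=\Phi(E_t)/(\nu\mu)$. By construction,
$$\Sigma_{U_t}=\frac{c_1\mu}{2d_t}P_t',\qquad\Sigma_{E_t}=\frac{\nu\mu}{d_{t+1}}P_{t+1}.\tag{7}$$
Lemma 4(ii) therefore gives
$$x_t\ge\sigma_t'-\frac{2\|XU_t\|_F^2}{nc_1\mu},\qquad y_t\ge\frac{\|XE_t\|_F^2}{n\nu\mu}-\sigma_{t+1}.$$
Now $\|XY\|_F^2=\sum_{i,i'}X_{ii'}(YY^T)_{ii'}$ for any $Y$. After their nonzero rows are normalized, the Gram matrices of $U_t$ and $E_t$ differ entrywise by at most $\alpha_t$. So the two fractions differ by at most $\alpha_t$, and
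$$x_t+y_t\ge\sigma_t'-\sigma_{t+1}-\alpha_t.\tag{8}$$

For the linear kernel, $\sigma_t'=\sigma_t$ and $c_1/2=\nu=\frac12$. Summing (8) and using (4)–(6) gives
$$\operatorname{cost}(B,B')\ge\frac\mu2\big(1-O(\varepsilon)-o(1)\big).$$
Letting first $k$ and then $d_1$ tend to infinity proves (a).

For the other kernels we must compare $\sigma_t$ with $\sigma_t'$. The degree-one part of $\chi_{t-1,j}/\|\chi_{t-1,j}\|$ is $\sqrt{\vartheta_t}\,e_{t,j}$, where $\vartheta_t\ge\vartheta:=c_1/(2f(1))$ does not depend on $j$. Thus $T=P_tP_t'$ satisfies $TT^T=\vartheta_tP_t$ and $T^TT=\vartheta_tP_t'$. Apply Lemma 4(ii) with both projectors equal to $\Pi$, and then Lemma 4(iii) with (7):
$$\vartheta_td_t(\sigma_t-\sigma_t')\le\|[\Pi,T]\|_F^2\le2\|[\Pi,P_t]\|_F^2+2\|[\Pi,P_t']\|_F^2\le8d_t(y_{t-1}+x_t).$$
For $t=1$ this holds with some $y_0=o(1)$, by (6). Combining it with (8) and summing over $t$, we get
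$$(1+8/\vartheta)\sum_{t=1}^L(x_t+y_t)\ge1-\varepsilon-o(1).$$
For a sufficiently large fixed $d_1$, (4) and (5) now give $\operatorname{cost}(B,B')\ge c/L$, with $c>0$ depending only on the kernel. This proves (b). ∎

## 5 Illustration

Consider a grid search for a soft-margin SVM over a finite set $\mathcal K$ of standard kernels. Given labels $y_i=\pm1$, a feature map $\phi$ and $\lambda>0$, the objective is
$$J_B(w,w_0)=\lambda\|w\|^2+\frac1n\sum_i\max\{0,\,1-y_i(\langle w,\phi(b_i)\rangle+w_0)\}.$$
Theorem 2 supplies one dataset $B'$ of cost at most $\epsilon^2$ and one partition refining the labels. The number of classes depends only on $\epsilon$ and $\mathcal K$.

For every kernel matrix $K$ of $B'$ from $\mathcal K$, the partition matrix commutes with $(y_iy_jK_{ij})$. Averaging also preserves the linear term and the constraints of the dual QP. By [1, Theorem 1], every dual QP in the grid search therefore lifts exactly, with the same classes.

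Minimizers of $J_B$ and $J_{B'}$ satisfy $\|w\|\le\lambda^{-1/2}$, and $|J_B-J_{B'}|\le\Lambda\epsilon\|w\|$. Hence each resulting classifier is $2\Lambda\epsilon/\sqrt\lambda$-optimal for the original data. Note that our lower bounds concern the displacement of the data. They do not exclude smaller approximations of one particular objective.

## 6 Conclusions

Every dataset is close to one with an exactly equitable partition into boundedly many classes, for any finite list of standard kernels. The worst-case mean squared distance has order $1/\log^*k$, with leading constant $\frac12$ whenever the linear kernel is on the list. Orbits and counting partitions admit no such approximation.

Two questions remain open. One is the leading constant for a single nonlinear kernel. The other is whether the fixed point in Lemma 3 can be found efficiently and with few additional features.
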